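# Why Are Pricing Algorithms Overconfident at Equilibrium? — A Short Proof of the Malik–Manzoor Feedback Loop Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A platform that displays machine learning estimates of home values influences the sale prices against which it scores those estimates. Malik and Manzoor (2023) showed that the algorithm then understates its error at every equilibrium, that full reliance on it can be the only equilibrium, and that risk-averse sellers can be worse off as a result. We give a short, self-contained proof. A change of units shows that reliance contracts the whole market toward the displayed price, so no moments of the selling process need to be computed. One identity between true and reported error then yields both overconfidence and uniqueness. The proof recovers the original thresholds, and it also covers the model obtained by correcting a sign in the original error formula.

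*Key words:* algorithmic pricing, feedback loops, overconfidence, housing market.

## 1. Introduction

Buyers and sellers of homes routinely see a price generated by machine learning (an "ML price"), together with a report of its accuracy. The report compares past ML prices with realized sale prices. If participants rely on the ML price, sales land closer to it and the report improves. A better report in turn invites more reliance.

Malik and Manzoor (2023), henceforth MM, characterize the equilibria of this loop. Their main theorem, stated as their Propositions 4–7, has three parts. First, at every equilibrium the reported error is below the true error and is falling in reliance. Second, full reliance is always an equilibrium, and it is the only one if the algorithm is accurate enough before deployment. Third, beyond explicit thresholds, reliance raises pricing errors and payoff risk, and full reliance leaves risk-averse sellers worse off than no algorithm.

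The original proof derives closed forms for prices and for the mean and variance of the seller's payoff. It also finds two critical levels of reliance and checks separately that every equilibrium exceeds each. Two observations let us omit these steps.

The first is that the selling process has one location parameter and one scale parameter. Reliance $\alpha$ on an ML price $z$ therefore moves valuations, sale prices and payoffs by the same map, $X\mapsto(1-\alpha)X+\alpha z$.

The second concerns the true error $s$, the reported error $r$, and the noise $\delta$ in unassisted sale prices, all measured as variances relative to the noise in private valuations. Every equilibrium short of full reliance satisfies

$$s+\delta=r+2+\frac1r .$$

The right side exceeds $r+2$, which gives overconfidence because $\delta<2$. It is also at least $4$, which gives the uniqueness condition.

One point about the statement needs care. A sign changes between MM's equations (14) and (15), and their propositions use the second version. We treat both signs at once. Section 4.2 explains what depends on the choice.

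## 2. Related Literature

One stream of work studies predictions that alter their own targets. Perdomo et al. (2020) analyze the stable points of repeated retraining. Góis et al. (2025) let trust respond to past accuracy in a collective action game, and find that accurate predictions can accompany low welfare. Parasurama and Ipeirotis (2026) show that linear anchoring on an algorithmic score raises human–algorithm agreement, possibly to a harmful level. Earlier, Morris and Shin (2005) argued that a central bank's announcements can degrade the prices from which it learns.

A second stream concerns housing. Fu, Jin and Liu (2022) document feedback between Zillow's estimates and sale outcomes, and find in simulations that disturbances fade. Silaghi et al. (2024) simulate a different mechanism, in which estimation errors produce inflation.

The closest work is MM, which contains the only earlier proof that we know. The model and the theorem are theirs. We also keep three of their steps: the equilibrium equation with its lower bound of $4$, the derivative in Proposition 3(a), and the comparison of payoffs at zero and full reliance. The weighting rule is the inverse-variance rule of Bates and Granger (1969), and location–scale reduction is a standard device. Our contribution is to apply that reduction to the whole selling process and to read overconfidence directly from the equilibrium equation.

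## 3. Model

We use MM's "simple model," for which their analytical results are stated.

### 3.1. First Component: Buyers and Sellers

**Buyers.** A market has a location $\mu$ and a scale $\sigma$. In each round, the best buyer's willingness to pay is an independent uniform draw from $[\mu-\sigma,\mu+\sigma]$. The home sells at its list price in the first round in which the draw reaches that price.

**Sellers.** The seller starts with a guess $\tilde\mu=\mu+g\sigma$, where $g$ is uniform on $\{-2,0,2\}$ and independent of the buyers. She regards the three errors as equally likely, so to her the first draw is uniform on $[\tilde\mu-3\sigma,\tilde\mu+3\sigma]$. She learns $\mu$ after one round. She does not anticipate this, and in the first round she values continuing as if her guess were correct.

She does not discount, stays until the home sells, and lists so as to maximize her perceived expected payoff. Each round costs $c=k\sigma$ for a fixed $k\in(0,2]$, the range in which MM's sale probability $\sqrt{c/2\sigma}$ is at most one. A sale at price $p$ in round $T$ pays $\pi=p-cT$. Her *valuation* $\tilde v$ is her expectation, under her initial belief about $\mu$, of the market's mean sale price.

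**Home values.** A subscript $0$ denotes the market without an ML price. The home's true value is $v=\mathbb E[p_0]$. Define

$$\sigma_e^2=\operatorname{Var}[\tilde v_0-v],\qquad 
\delta=\frac{\operatorname{Var}[p_0-v]}{\sigma_e^2},\qquad 
\Omega=\frac{\operatorname{Var}[\pi_0-v]}{\sigma_e^2}.$$

**Reliance.** With an ML price $z$ and reliance $\alpha\in[0,1]$, valuations become

$$\tilde v_\alpha=(1-\alpha)\tilde v_0+\alpha z. \tag{1}$$

As in MM's Section 4.4, the dispersion of offers, the dispersion of guesses and the cost all track the noise in valuations. That is, given $v$ and $z$, trade takes place in the market of the above family, with the same $k$, whose valuations have the law in (1). Its sale price and payoff are $p_\alpha$ and $\pi_\alpha$. A market of scale zero sells immediately at its location. The guess error $g$ and the standardized buyer draws are independent of $(v,z)$.

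### 3.2. Second Component: The Pricing Algorithm

**True and reported error.** Define

$$s(\alpha)=\frac{\operatorname{Var}[z-v]}{\sigma_e^2},\qquad 
r(\alpha)=\frac{\operatorname{Var}[z-p_\alpha]}{\sigma_e^2},\qquad s_0=s(0).$$

In MM's notation these are $\sigma_z^2(\alpha)/\sigma_e^2$, $\hat\sigma_z^2(\alpha)/\sigma_e^2$ and $\sigma_z^2/\sigma_e^2$.

**Training.** The algorithm divides the previous period's $N$ sales into $Q$ equal clusters and prices each home at its cluster's mean. Put $q=Q/N<1$. The error $z-v$ consists of the drift in value, the value of unpriced features, and the average of $1/q$ past errors $p_\alpha-v$. Following MM, all these terms are uncorrelated and their variances are stationary. If the first two have total variance $b\sigma_e^2>0$, then

$$s(\alpha)=b+q\,\operatorname{Var}[p_\alpha-v]/\sigma_e^2. \tag{2}$$

**Equilibrium.** Participants take the reported error at face value and use inverse-variance weights. An *equilibrium* is therefore an $\alpha\in[0,1]$ with

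$$\alpha=\frac1{1+r(\alpha)}. \tag{3}$$

## 4. Results

Table 1 matches our statements to MM's. All proofs are in Appendix B.

*Table 1. Correspondence of results*

| Here | In MM | Argument |
|---|---|---|
| Lemma 1 | Replaces Lemmas 1–3 | Change of units |
| Proposition 1 | Propositions 2–3, second half of 4 | Substitute $x=(1-\alpha)^2$ |
| Proposition 2 | Proposition 5, first half of 4 | $s+\delta=r+2+1/r$ |
| Proposition 3 | Propositions 6–7 | Take moments in Lemma 1 |

### 4.1. Valuations and Sale Prices

**Lemma 1.** *Given $v$ and $z$, each of $X=\tilde v,\,p,\,\pi$ satisfies*

$$X_\alpha\overset{d}{=}(1-\alpha)X_0+\alpha z. \tag{4}$$

*Moreover, $0<\delta\le 3/8$.*

The deviation $X_0-v$ is independent of $z-v$. Taking variances in (4) gives

$$\frac{\operatorname{Var}[X_\alpha-v]}{\sigma_e^2}=w(1-\alpha)^2+\alpha^2s(\alpha), \tag{5}$$

where $w=1,\delta,\Omega$ for $X=\tilde v,p,\pi$ respectively. For an unbiased ML price, the first two cases are the mean squared errors of valuations and sale prices. Likewise $z-p_\alpha\overset{d}{=}(1-\alpha)(z-p_0)$, so

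$$r(\alpha)=(1-\alpha)^2\,\big(s(\alpha)+\delta\big). \tag{6}$$

Equations (5) and (6) hold whatever the error curve $s$ may be.

### 4.2. Errors of the ML Price

Equations (2) and (5) give

$$s=b+q\big[\delta(1-\alpha)^2+\alpha^2s\big]. \tag{7}$$

MM drop the term $q\alpha^2s$ because $q$ is small. We follow them here and restore it in Section 5. What remains is

$$s(\alpha)=s_0+\eta\,\alpha(2-\alpha),\qquad s_0=b+\delta q, \tag{8}$$

with $\eta=-\delta q$. This is their equation (14). Their equation (15), on which their propositions are based, is (8) with $\eta=+\delta q$.

**For the rest of Section 4, $s$ is given by (8) with either sign $\eta=\pm\delta q$.** In both cases

$$0<s(\alpha)\le s_0+\delta q,\qquad |\eta|\le\delta. \tag{9}$$

The plus sign gives MM's thresholds. The minus sign is the one implied by their derivation, and it changes the two thresholds in Proposition 3. Their preliminary Proposition 1, that $s(\alpha)>s_0$ for $\alpha>0$, is immediate for the plus sign and false for the minus sign. We do not use it.

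**Proposition 1.** *Both $r$ and $r/s$ are strictly decreasing on $[0,1]$. There is a unique $\alpha_1\in(0,1)$ with $r(\alpha_1)=s(\alpha_1)$, and $r(\alpha)<s(\alpha)$ exactly when $\alpha>\alpha_1$.*

In particular, the reported error is falling in reliance at every equilibrium, and no comparison with a critical level is needed.

### 4.3. Equilibrium of the Feedback Loop

**Proposition 2.**

*(a) Full reliance, $\alpha=1$, is an equilibrium, with $p_1=z$ and $r=0$. The other equilibria are exactly the solutions in $(0,1)$ of*

$$s(\alpha)+\delta=\frac1{\alpha(1-\alpha)}. \tag{10}$$

*(b) At every equilibrium, $r<s$. Hence reliance exceeds the weight $1/(1+s)$ that the true error warrants.*

*(c) Full reliance is the only equilibrium if*

$$s_0<4-\delta-\delta Q/N. \tag{11}$$

With $\eta=+\delta q$, equation (10) is the one derived in MM's appendix. The display in their Proposition 5 omits the factor $\delta$ from $\eta$.

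### 4.4. Seller Payoffs

We use MM's criterion for a seller with risk aversion $a\ge0$, measured relative to $v$:

$$\Pi(\alpha)=\mathbb E[\pi_\alpha-v]-\frac a2\sqrt{\operatorname{Var}[\pi_\alpha-v]}.$$

Hold the mean of $z-v$ fixed as $\alpha$ varies, and put $\Gamma=\mathbb E[z-\pi_0]/\sigma_e$. For an unbiased ML price, $\Gamma=c\,\mathbb E[T]/\sigma_e$ is automatically positive. MM's payoff formula corresponds to centering $z$ at $\mu$, and they restrict attention to $\Gamma>0$. We allow any centering with $\Gamma>0$.

**Proposition 3.**

*(a) Let $\underline s=s_0$ if $\eta>0$, and $\underline s=s_0+9\eta/8$ if $\eta<0$. The valuation error, the sale price error and the payoff variance in (5) are strictly increasing wherever $\alpha\underline s>w(1-\alpha)$, with $w=1,\delta,\Omega$ respectively. For $\eta>0$ this condition is $\alpha>w/(w+s_0)$, which under (3) is $r<s_0/w$.*

*(b) The risk-neutral payoff is strictly increasing in $\alpha$. For $a>0$, we have $\Pi(1)<\Pi(0)$ if and only if*

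$$s_0>\Big(\sqrt\Omega+\frac{2\Gamma}a\Big)^2-\eta. \tag{12}$$

*If (11) and (12) both hold, the equilibrium is unique and the seller is worse off there than without an ML price.*

**Hypothetical example.** Take $k=1/2$, $q=1/25$, $a=2$ and an unbiased ML price. Appendix A gives $\delta=1/12$, $\Omega=1/8$ and $\Gamma=\frac76\sqrt{3/8}$. For either sign, (11) and (12) both hold whenever $1.15\le s_0\le3.9$.

## 5. Exogenous Factors

**Training data $(N,Q)$.** The equilibrium argument does not need $q$ to be small. Solving (7) exactly gives

$$s(\alpha)=\frac{b+\delta q(1-\alpha)^2}{1-q\alpha^2}\le\frac{s_0}{1-q}.$$

The proof of Proposition 2 uses only the positivity of $s$ and an upper bound on it. For this curve, parts (a) and (b) therefore hold unchanged, and (c) holds when $s_0<(1-q)(4-\delta)$. The reported error still decreases, because $(1-\alpha)^2/(1-q\alpha^2)$ is the product of the two nonnegative decreasing functions $(1-\alpha)/(1\pm\sqrt q\,\alpha)$. The payoff comparison uses only $s(1)$, so (12) becomes $b/(1-q)>(\sqrt\Omega+2\Gamma/a)^2$.

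**Market and seller characteristics $(\delta,\Omega,\Gamma)$.** Beyond the moment formulas that follow from (4), the propositions use only $0<\delta\le2$, $\Omega>0$ and $\Gamma>0$. They therefore hold for any such values, including MM's $\delta=1/6$.

## 6. Discussion

The same formulas have two further consequences.

**Convergence.** Suppose participants respond to a report $r_t$ with $\alpha_t=1/(1+r_t)$, and the platform next reports $r_{t+1}=r(\alpha_t)$. Since $1-\alpha_t=\alpha_tr_t$, equations (6) and (9) give

$$r_{t+1}=\alpha_t(1-\alpha_t)\big(s(\alpha_t)+\delta\big)\,r_t\le\frac{s_0+\delta q+\delta}{4}\,r_t .$$

Under (11), this iteration converges geometrically to full reliance from every starting point.

**Pricing errors under partial reliance.** At an equilibrium with $\alpha<1$, equations (5) and (10) give

$$\frac{\operatorname{Var}[p_\alpha-v]}{\sigma_e^2}=\delta+\alpha\Big(\frac1{1-\alpha}-2\delta\Big)>\delta,$$

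because $\delta\le3/8$. At every such equilibrium, sale prices are less accurate than they would be without the algorithm.

## 7. Conclusion

The feedback loop theorem follows from a contraction of the market toward the ML price and one identity between true and reported error. The proof also shows that overconfidence does not require retraining to make the algorithm less accurate. It is enough that the algorithm is scored against prices it has anchored and that participants believe the score.

## Appendix A. Model Constants

This appendix serves only to evaluate the thresholds numerically. The proofs do not use it.

Set $\mu=0$, $\sigma=1$ and $u=\sqrt{2k}$, and take the list prices $l_1,l_2$ from Appendix B.1. Sellers with $g=-2,0,2$ sell in the first round with probabilities $\min\{1,(1+u)/2\}$, $\max\{0,(u-1)/2\}$ and $0$. Hence $p_0-l_2$ has mean $-d$ and second moment $\rho$, where

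$$d=\frac{2-|u-1|}6,\qquad \rho=\frac{1+u}6 .$$

With probability $1-\rho$ the home sells later, at $l_2$. The extra cost is then $k$ times a geometric variable with success probability $u/2$, so it has mean $u$ and second moment $u^2(2-u/2)$. For an unbiased ML price,

$$\delta=\tfrac38(\rho-d^2),\qquad \Gamma=\sqrt{3/8}\,\big[k+(1-\rho)u\big],$$

$$\Omega=\tfrac38\Big[\rho+(1-\rho)u^2\big(2-\tfrac u2\big)-\big(d+(1-\rho)u\big)^2\Big].$$

Centering $z$ at $\mu$ adds $\sqrt{3/8}\,(u+d-1)$ to $\Gamma$.

MM's closed forms, written in terms of $\kappa=c/\sigma_e=k\sqrt{3/8}$, take the three first-round probabilities to be $1,0,0$. This is exact at $k=1/2$. There, with their centering, our $\Gamma$ agrees with theirs, while $\delta$ equals $1/12$ rather than the stated $1/6$. By Section 5, the propositions hold with either value.

## Appendix B. Proofs

### B.1. Proof of the Lemma

**Lemma 1.** Measure prices and payoffs from $\mu$ in units of $\sigma$. Buyer draws are then uniform on $[-1,1]$, the guess is $g$, and the cost is $k$. Neither $\mu$ nor $\sigma$ remains in the problem. In the original units, the mean sale price is thus $\mu+\beta\sigma$, with $\beta$ depending only on $k$. The valuation is $\tilde\mu+\beta\sigma$, which has the same mean and has variance $8\sigma^2/3$. So in every market of the family,

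$$X=(\text{mean valuation})+(\text{standard deviation of valuations})\cdot\xi_X,$$

where the law of $\xi_X$ depends only on $k$. Rule (1) changes the mean from $v$ to $(1-\alpha)v+\alpha z$ and multiplies the standard deviation by $1-\alpha$. This proves (4).

To bound $\delta$, use the standardized units and put $u=\sqrt{2k}\le2$. A seller who expects uniform draws with upper end $m$, and who values continuing at $W$, maximizes $(m-l)(l-W)$. She therefore lists at $l=(m+W)/2$.

- Once she is informed, $m=1$, and stationarity equates her expected gain $(1-W)^2/8$ with the cost $k$. So $W=1-2u$ and $l_2=1-u$.
- In the first round, $m=g+3$ and $W=g+1-2u$. So $l_1=l_2+g+1$.

Both prices lie in the respective perceived supports. The time to sale has a geometric tail, so all moments are finite. When $g=2$, the price $l_1=4-u$ exceeds every draw. Hence $p_0\in\{l_2-1,\,l_2,\,l_2+1\}$, and the first two values have positive probability. Thus $0<\operatorname{Var}[p_0]\le1$, while $\sigma_e^2=8/3$. ∎

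### B.2. Proofs of the Propositions

**Proposition 1.** Put $x=(1-\alpha)^2$, so that $s=s(1)-\eta x$. By (6) and (9), $r=x(s+\delta)$ has slope $s_0+\delta+\eta(1-2x)\ge s_0>0$ in $x$. Also $r/s=x+\delta x/s$ is strictly increasing in $x$, because $s/x=s(1)/x-\eta$ is positive and decreasing. As $\alpha$ goes from $0$ to $1$, the variable $x$ falls from $1$ to $0$, and $r/s$ falls continuously from $1+\delta/s_0$ to $0$. ∎

**Proposition 2.** Since $r(1)=0<s(1)$, full reliance is an equilibrium and satisfies (b). Equation (4) gives $p_1=z$. The value $\alpha=0$ cannot satisfy (3). For $0<\alpha<1$, condition (3) says $r=(1-\alpha)/\alpha$, which by (6) is equivalent to (10). This proves (a), and shows that at any such equilibrium

$$s+\delta=\frac1\alpha+\frac1{1-\alpha}=r+2+\frac1r .$$

The right side exceeds $r+\delta$, which proves (b). It is at least $4$, while by (9) the left side is at most $s_0+\delta q+\delta$. This proves (c). ∎

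**Proposition 3.** Half the derivative of (5) is

$$\alpha\big[s_0+\eta\,\alpha(3-2\alpha)\big]-w(1-\alpha).$$

Since $0\le\alpha(3-2\alpha)\le9/8$, the bracket is at least $\underline s$. This proves (a).

By (4), $\mathbb E[\pi_\alpha-v]=\mathbb E[\pi_0-v]+\alpha\Gamma\sigma_e$, which is strictly increasing. Together with (5), this gives

$$\frac{\Pi(1)-\Pi(0)}{\sigma_e}=\Gamma-\frac a2\Big(\sqrt{s(1)}-\sqrt\Omega\Big).$$

Since $s(1)=s_0+\eta$, the right side is negative exactly when (12) holds. The last assertion follows from Proposition 2(c). ∎
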